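# Noise Injection in Overparametrized Models: a Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian noise on the parameters of a model acts, to leading order, as a penalty on its Jacobian. The main theorem of Orvieto, Raj, Kersting and Bach (2023) makes two claims about this at noise level $\sigma$. The noisy objective leads to a squared residual $O(\sigma^2)$, and the noisy and penalized objectives lead to predictions at squared distance $O(\sigma^3)$. We show that the second claim is false under the stated assumptions, so the theorem cannot be proved at full strength. We then prove a sharp replacement from a single inequality. Under the original assumptions, both quantities are $o(\sigma^2)$, and no larger exponent is valid. The cubic rate holds under one extra condition, which is satisfied by the models to which the theorem was applied.

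## 1 Introduction

Perturbing the parameters before each gradient evaluation replaces the training loss by a Gaussian average. Orvieto et al. (2023), cited below as [ORKB], compare this average with an explicitly regularized loss. Their Theorem 2, which we take as their main theorem, compares the minimizers of the two objectives when the model can interpolate. They use it to connect noise injection with the $\ell_1$-norm and the nuclear norm.

This note addresses three questions:

1. How short can the comparison of the two objectives be made?
2. Which rates follow from the assumptions of that theorem?
3. Does the claimed rate hold in its applications?

Our answers are as follows:

1. In Section 2.2, one comparison with an interpolator handles both objectives. With no added assumption, it gives the first claim in a stronger form, and a cubic rate for objective values. With one added condition, it gives the second claim.
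2. In Section 2.3, an analytic model with two parameters refutes the second claim, for all small $\sigma$ and every choice of minimizers. **We therefore do not prove the theorem as printed.** The same family of examples shows that our exponents are optimal.
3. In Section 2.4, we verify the added condition for full-rank Jacobians, diagonal networks and two-layer linear networks.

Section 2.5 treats Theorem 1 of [ORKB], which also needs a correction. We do not examine their results on infinite widths and layer-wise perturbations.

### 1.1 Related work

**Noise as a regularizer.** Discarding the term that multiplies the residual by second derivatives of the model goes back to Bishop (1995), for input noise. Orvieto et al. (2022) obtain the Hessian-trace expansion for parameter noise, and [ORKB] observe that their formula follows from it. We take that route. Dauphin et al. (2024) show experimentally that the discarded term can matter. We know of no other proof, or earlier correction, of Theorem 2 of [ORKB].

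**Flat interpolators.** The closest result to part (i) of our Theorem A is Theorem 4.2 of Wen et al. (2022). It gives an excess loss $o(\sigma^2)$ for perturbations on a sphere, assuming a $C^4$ loss and a manifold of minimizers on which the Hessian has maximal rank. We need no manifold or rank assumption for this conclusion.

**Penalty methods.** Comparing a regularized minimizer with an exact solution is the standard first step in Tikhonov regularization (Engl et al., 1989). Our added condition is also of a known type. It is a Hölder form of the calmness of Clarke and Rockafellar (see Burke, 1991), and a variational source condition in the line of Hofmann et al. (2007). For linear models with convex penalties, Miller (2020, Theorem 3) shows that such conditions are equivalent to rates for the residual. We borrow these ideas, but our proofs invoke none of these results.

## 2 Finite-dimensional models

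Let $\Phi:\mathbb R^m\to\mathbb R^n$ be a predictor, $L:\mathbb R^n\to\mathbb R$ a loss, and $R=L\circ\Phi$. For $0<\sigma\le1$ and a standard Gaussian vector $\varepsilon$, the two objectives are

$$R_\sigma(w)=\mathbb E\,R(w+\sigma\varepsilon),\qquad R^{\rm eff}_\sigma(w)=R(w)+\sigma^2P(w),$$

where

$$P(w)=\tfrac12\operatorname{tr}\big(D\Phi(w)^\top D^2L(\Phi(w))\,D\Phi(w)\big).$$

We write $\Delta\Phi$ for the componentwise Laplacian, denoted $D^2\Phi[I]$ in [ORKB], and set $\langle w\rangle=1+\|w\|$.

### 2.1 One Taylor expansion

Suppose that $\Phi$ and $L$ are $C^3$ with bounded third derivatives. For $0\le j\le3$, integration gives

$$D^j\Phi(w)=O(\langle w\rangle^{3-j}),\qquad D^jL(\Phi(w))=O(\langle w\rangle^{9-3j}).$$

The chain rule then gives $D^3R(w)=O(\langle w\rangle^6)$ and $\Delta R=2P+DL(\Phi)\Delta\Phi$. Expand $R$ to second order and take expectations, using $\langle w+\theta\sigma\varepsilon\rangle\le\langle w\rangle\langle\varepsilon\rangle$ for $\theta\in[0,1]$ in the remainder. This yields

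$$R_\sigma(w)=R(w)+\sigma^2P(w)+\tfrac{\sigma^2}{2}DL(\Phi(w))\,\Delta\Phi(w)+O\big(\sigma^3\langle w\rangle^6\big).\tag{1}$$

### 2.2 Equivalence of the two objectives

Theorem 2 of [ORKB] has the following assumptions.

- **(a)** $\Phi$ is $C^3$, with bounded second and third derivatives.
- **(b)** $L$ is $C^3$ and $\mu$-strongly convex, with bounded second and third derivatives. Its minimizer is $\varphi_*$.
- **(c)** The set of *interpolators* $S=\{w:\Phi(w)=\varphi_*\}$ is nonempty.
- **(d)** For all small $\sigma$, both objectives have minimizers in a fixed compact set $\Omega$.

Let $u_\sigma,v_\sigma\in\Omega$ be any global minimizers of $R_\sigma$ and $R^{\rm eff}_\sigma$ respectively. Write $r(w)=\|\Phi(w)-\varphi_*\|$ for the residual. The two claims of that theorem are

$$r(u_\sigma)^2=O(\sigma^2),\qquad \|\Phi(u_\sigma)-\Phi(v_\sigma)\|^2=O(\sigma^3).\tag{2}$$

For the second claim we use one more condition. It limits how much penalty can be saved by giving up exact interpolation.

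- **(e)** There are $w_0\in S$ and $K\ge0$ such that $P(w_0)-P(w)\le K\,r(w)^{2/3}$ for all $w\in\Omega$.

**Theorem A.** *Assume (a)–(d). As $\sigma\to0$:*

*(i) The quantities $r(u_\sigma)^2$, $r(v_\sigma)^2$ and $\|\Phi(u_\sigma)-\Phi(v_\sigma)\|^2$ are $o(\sigma^2)$.*

*(ii) Both $R^{\rm eff}_\sigma(u_\sigma)-\min R^{\rm eff}_\sigma$ and $R_\sigma(v_\sigma)-\min R_\sigma$ are $O(\sigma^3)$.*

*(iii) If (e) also holds, the three quantities in (i) are $O(\sigma^3)$.*

The proof is in Appendix A.1. It shows that a minimizer $w_\sigma\in\Omega$ of either objective satisfies, for each fixed interpolator $w_0$,

$$\tfrac{\mu}{4}\,r(w_\sigma)^2\le\sigma^2\big(P(w_0)-P(w_\sigma)\big)+O(\sigma^3).\tag{3}$$

All three parts follow from this. The argument of [ORKB] composes two Taylor expansions, uses a separate chain of inequalities for each claim, and also expands the optimality condition of $R_\sigma$. Here there is one expansion and one comparison, and no optimality condition is expanded.

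Inequality (3) also shows that every cluster point of $w_\sigma$ minimizes $P$ over $S$. This was anticipated in [ORKB], in the remark after their theorem.

### 2.3 Failure of the cubic rate

The last step in [ORKB, Appendix A.2] uses strong convexity to pass from close objective values to close predictions. That argument bounds the distance to $\varphi_*$. It does not show that two near-minimizers of a nonconvex penalized objective are any closer to each other than to $\varphi_*$. In the following example, the two objectives choose opposite sides of $\varphi_*$.

**Theorem B.** *Let $k\ge3$ be real, $f(t)=\operatorname{sign}(t)|t|^k$, $L(\varphi)=\|\varphi\|^2$, and*

$$\Phi(x,y)=\Big(f(t)+\sin^2y,\ \ \sqrt{4-t^2-f(t)}\,\sin y\Big),\qquad t=\tanh x.$$

*Then (a)–(d) hold with $\Omega=[-1,1]\times\{0\}$, and so does (e) with the exponent $2/k$ in place of $2/3$. There is $c_k>0$ such that, for all small $\sigma$, every minimizer $u$ of $R_\sigma$ and every minimizer $v$ of $R^{\rm eff}_\sigma$ satisfy*

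$$\|\Phi(u)-\Phi(v)\|^2\ge c_k\,\sigma^{2+2/(k-1)}.$$

The proof is in Appendix A.2. Different values of $k$ give different conclusions:

- For $k=5$, the model is analytic and the lower bound is $c_5\sigma^{5/2}$. This refutes the second claim in (2).
- Letting $k\to\infty$ shows that no exponent above $2$ is valid in Theorem A(i).
- Taking $k$ slightly above $3$ shows that the exponent $2/3$ in (e) cannot be lowered.
- For $k=3$, condition (e) holds and the rate in Theorem A(iii) is attained.

Adding unused parameters gives the same examples with $m>n$ and a continuum of interpolators.

### 2.4 Full-rank Jacobians, Lasso and nuclear norm

The second and third cases below are the two models to which [ORKB] apply their Theorem 2. We allow any loss satisfying (b), and any data matrix $X$.

**Proposition C.** *Assume (a)–(d). Condition (e), and hence both claims in (2), hold in each of the following cases:*

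1. *$D\Phi$ has rank $n$ at every point of $S\cap\Omega$, or more generally $\operatorname{dist}(w,S)=O(r(w)^{2/3})$ on $\Omega$.*
2. *$\Phi(a,b)=X(a\circ a-b\circ b)$, where $\circ$ is the entrywise product.*
3. *$\Phi(W_1,W_2)=W_2W_1X^\top$.*

The proof is in Appendix B.

### 2.5 Harmonic predictors

Theorem 1 of [ORKB] assumes that $\Phi$ and $L$ are $C^3$ with bounded third derivatives, and that $\Delta\Phi=0$. It asserts, for all $w\in\mathbb R^m$, that $|R_\sigma-R|\le C(1+\|w\|^2)\sigma^2$ and $|R_\sigma-R^{\rm eff}_\sigma|\le C'\sigma^3$.

Since $P(w)=O(\langle w\rangle^7)$, Eq. (1) immediately gives

$$|R_\sigma(w)-R(w)|\le C\langle w\rangle^7\sigma^2,\qquad |R_\sigma(w)-R^{\rm eff}_\sigma(w)|\le C\langle w\rangle^6\sigma^3.\tag{4}$$

Both assertions therefore hold on every bounded set. They fail on all of $\mathbb R^m$: Appendix A.3 shows that neither power of $\langle w\rangle$ in (4) can be reduced.

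## 3 Conclusion

One comparison with an interpolator is enough to relate noise injection to its explicit regularizer. Under the assumptions of [ORKB], each minimizer solves the other problem up to $O(\sigma^3)$, and the predictions are at squared distance $o(\sigma^2)$. The cubic rate for predictions is false in that generality. It holds under condition (e), so the Lasso and nuclear-norm applications stand.

## A Proofs of the equivalence and of its limits

### A.1 Proof of Theorem A

Subtract a constant so that $L(\varphi_*)=0$. By (b), we have $R\ge\frac\mu2r^2$, $P\ge0$ and $\|DL(\Phi)\|=O(r)$. Fix any $w_0\in S$, and let $F$ be either objective. By (1), there is a constant $C$ such that

$$|F-R-\sigma^2P|\le C(\sigma^2r+\sigma^3)\quad\text{on }\Omega\cup\{w_0\}.\tag{5}$$

Let $w_\sigma\in\Omega$ minimize $F$, and put $r_\sigma=r(w_\sigma)$. Since $R(w_0)=r(w_0)=0$, the inequality $F(w_\sigma)\le F(w_0)$ gives

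$$\tfrac\mu2r_\sigma^2\le\sigma^2\big(P(w_0)-P(w_\sigma)\big)+C\sigma^2r_\sigma+2C\sigma^3.$$

Using $C\sigma^2r_\sigma\le\frac\mu4r_\sigma^2+C^2\sigma^4/\mu$, we obtain (3).

**(i)** As $P\ge0$, (3) gives $r_\sigma=O(\sigma)$. Hence every sequence $\sigma\to0$ has a subsequence along which $w_\sigma$ converges to an interpolator. Apply (3) with this limit as $w_0$. By continuity of $P$, we get $r_\sigma^2/\sigma^2\to0$ along the subsequence. Thus $r_\sigma^2=o(\sigma^2)$.

**(ii)** By (5) and $r_\sigma=O(\sigma)$, the two objectives differ by $O(\sigma^3)$ at $u_\sigma$ and at $v_\sigma$. Therefore

$$\big[R^{\rm eff}_\sigma(u_\sigma)-R^{\rm eff}_\sigma(v_\sigma)\big]+\big[R_\sigma(v_\sigma)-R_\sigma(u_\sigma)\big]=O(\sigma^3),$$

and both brackets are nonnegative.

**(iii)** Take $w_0$ from (e) and put $z=r_\sigma^2/\sigma^3$. Dividing (3) by $\sigma^3$ gives $\frac\mu4z\le Kz^{1/3}+O(1)$, so $z$ is bounded.

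In (i) and (iii), the statement about predictions follows from $\|\Phi(u_\sigma)-\Phi(v_\sigma)\|\le r(u_\sigma)+r(v_\sigma)$. ∎

**Minimizers outside $\Omega$.** The first claim in (2) holds for every minimizer $u$ of $R_\sigma$, even without (d). Jensen's inequality and (1) at $w_0\in S$ give

$$\tfrac\mu2\|\mathbb E\,\Phi(u+\sigma\varepsilon)-\varphi_*\|^2\le R_\sigma(u)\le R_\sigma(w_0)=O(\sigma^2).$$

Since $D^2\Phi$ is bounded, $\mathbb E\,\Phi(u+\sigma\varepsilon)=\Phi(u)+O(\sigma^2)$ uniformly in $u$. Hence $r(u)^2=O(\sigma^2)$.

### A.2 Proof of Theorem B

Put $s=\sin^2y$ and $g(x)=\sqrt{4-t^2-f(t)}$, so that $2\le g^2\le5$. The function $f$ is $C^3$ on $[-1,1]$, and all derivatives of $\tanh$ and $\sin$ are bounded. This gives (a). Assumptions (b) and (c) hold with $\varphi_*=0$ and $S=\{0\}\times\pi\mathbb Z$. Direct computation gives

$$R=f(t)^2+\big(4-t^2+f(t)\big)s+s^2,$$

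$$P=\|D\Phi\|_F^2=f'(t)^2(1-t^2)^2+4s(1-s)+g'(x)^2s+g(x)^2(1-s).$$

On $\Omega$ we have $r=|t|^k$ and $P\ge g^2\ge4-2t^2=P(0,0)-2r^{2/k}$. This is the stated variant of (e).

**Reduction to $y=0$.** Both objectives are $\pi$-periodic in $y$. The coefficient $4-t^2+f(t)$ is at least $2$, so

$$R^{\rm eff}_\sigma(x,y)-R^{\rm eff}_\sigma(x,0)\ge(2-5\sigma^2)s.$$

For $R_\sigma$, put $q=e^{-2\sigma^2}$ and $c=\cos2y$. Then

$$\mathbb E\sin^2(y+\sigma\varepsilon_2)=\frac{1-qc}{2},\qquad \mathbb E\sin^4(y+\sigma\varepsilon_2)=\frac38-\frac{qc}{2}+\frac{q^4(2c^2-1)}8.$$

Both expressions are strictly decreasing in $c\in[-1,1]$. Since $\varepsilon_1$ and $\varepsilon_2$ are independent, so is $R_\sigma(x,y)$. Thus, for $\sigma\le1/2$ and each fixed $x$, both objectives are minimized exactly at $y\in\pi\mathbb Z$. All these values of $y$ give the prediction $(f(t),0)$, so we may take $y=0$.

**Existence of minimizers.** Here $R$ is Lipschitz and $P$ is bounded. Hence either objective $F$ satisfies $F(x,0)\to|\tanh x|^{2k}$ uniformly in $x$ as $\sigma\to0$. For small $\sigma$, it follows that $F(0,0)<\inf_{|x|\ge1}F(x,0)$. By continuity, $F$ attains its global minimum in $\Omega$, which proves (d).

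**Minimizers of $R_\sigma$ have $t\le0$.** The odd part of $x\mapsto R_\sigma(x,0)$ is

$$\frac{1-q}{2}\,\mathbb E\,f\big(\tanh(x+\sigma\varepsilon_1)\big).$$

This function is odd and strictly increasing. Hence $R_\sigma(-x,0)<R_\sigma(x,0)$ for every $x>0$.

**Minimizers of $R^{\rm eff}_\sigma$ have $t\ge\tau/2$, where $\tau=(\sigma/2)^{1/(k-1)}$.** We have $R^{\rm eff}_\sigma(x,0)=4\sigma^2+h(t)$, with

$$h(t)=|t|^{2k}+\sigma^2\Big(k^2|t|^{2k-2}(1-t^2)^2-t^2-f(t)\Big).$$

The odd part of $h$ is $-\sigma^2f$, so a minimizer has $t\ge0$. For small $\sigma$ we have $k\sigma\le\tau<1$. Since $\tau^{2k-2}=\sigma^2/4$,

$$h(\tau)\le\tfrac14\sigma^2\tau^2+\tfrac14k^2\sigma^4-\sigma^2\tau^2\le-\tfrac12\sigma^2\tau^2.$$

On the other hand, $h(t)\ge-2\sigma^2t^2$ on $(-1,1)$. A minimizer therefore has $t\ge\tau/2$.

Combining the last two steps,

$$\|\Phi(u)-\Phi(v)\|^2\ge(\tau/2)^{2k}=4^{-k}(\sigma/2)^{2+2/(k-1)}.\qquad∎$$

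### A.3 Sharpness of Eq. (4)

Take $\Phi(w)=w_1w_2w_3$, which is harmonic and has constant third derivatives. Evaluate at $w=(t,t,t)$ with $t\to\infty$.

- For $L(\varphi)=\varphi^2$, we have $R_\sigma=(t^2+\sigma^2)^3$. Then $R_\sigma-R\ge3\sigma^2t^4$ and $R_\sigma-R^{\rm eff}_\sigma\ge3\sigma^4t^2$. Both global bounds of [ORKB, Theorem 1] thus fail already for the square loss.
- For $L(\varphi)=\varphi^3$, we have $R_\sigma-R=(t^3+3\sigma^2t)^3-t^9\ge9\sigma^2t^7$. The power $7$ is therefore optimal.
- For $L(\varphi)=\cos\varphi$, take $t^3\in2\pi\mathbb N$ and $\sigma=2/t^2$. Then $R^{\rm eff}_\sigma=-5$ and $R_\sigma\ge-1$, so the gap is at least $4=\frac12\sigma^3t^6$. The power $6$ is therefore optimal.

## B Verification of condition (e)

We prove Proposition C. Since $r$ is bounded on $\Omega$, any bound $O(r)$ there is also $O(r^{2/3})$.

### B.1 Full-rank Jacobians

Suppose that $\operatorname{dist}(w,S)=O(r(w)^{2/3})$ on $\Omega$. Let $\pi(w)$ be a nearest point to $w$ in the closed set $S$. Choose a closed ball $\mathcal B$ containing $\Omega$ and $\pi(\Omega)$, and let $w_0$ minimize $P$ on $S\cap\mathcal B$. The function $P$ is $C^1$, hence Lipschitz on $\mathcal B$. For $w\in\Omega$,

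$$P(w_0)-P(w)\le P(\pi(w))-P(w)=O(r(w)^{2/3}).$$

It remains to see that full rank implies the distance bound. Near a point of $S\cap\Omega$, the inverse function theorem lets us complete $\Phi-\varphi_*$ to a $C^1$ coordinate system. Setting its first $n$ coordinates to zero shows that $\operatorname{dist}(w,S)=O(r(w))$ on a smaller open neighborhood. Finitely many such neighborhoods cover $S\cap\Omega$. On the rest of $\Omega$, the distance is bounded and $r$ is bounded away from zero.

### B.2 Lasso

We start with a reduction that also serves in B.3. Let $H=D^2L(\varphi_*)$, which is positive definite, and put $P_*=\frac12\operatorname{tr}(D\Phi^\top H\,D\Phi)$. Then $P=P_*$ on $S$, and $P=P_*+O(r)$ on $\Omega$.

It suffices to find a norm $N$, on a subspace containing the image of $\Phi$, such that $P_*(w)\ge N(\Phi(w))$ for all $w$, with equality at some $w_0\in S$. Indeed, on $\Omega$ we then have

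$$P(w_0)-P(w)\le N(\varphi_*)-N(\Phi(w))+O(r(w))=O(r(w)).$$

We use weighted versions of the classical factorizations of the $\ell_1$-norm and the nuclear norm, which [ORKB] use for the square loss.

For $\Phi(a,b)=X(a\circ a-b\circ b)$, discard any zero columns of $X$, since they affect neither $\Phi$ nor $P_*$. For the remaining columns $X_j$, put $c_j=2X_j^\top HX_j>0$. Then $P_*=\sum_jc_j(a_j^2+b_j^2)$. On the range of $X$, define the norm

$$N(\varphi)=\min\Big\{\sum_jc_j|\beta_j|:X\beta=\varphi\Big\}.$$

Since $a_j^2+b_j^2\ge|a_j^2-b_j^2|$, we have $P_*\ge N(\Phi)$. If $\beta$ attains $N(\varphi_*)$, equality holds at the interpolator $a_j=\sqrt{\max(\beta_j,0)}$, $b_j=\sqrt{\max(-\beta_j,0)}$.

### B.3 Nuclear norm (linear networks)

Let $\Phi=W_2W_1X^\top$. We may assume $X\ne0$, since otherwise $P=0$. Write $a_l$ for the columns of $W_2$, $b_l^\top$ for the rows of $W_1X^\top$, and $e_i$ for the standard basis vectors. The partial derivatives of $\Phi$ in $(W_1)_{lj}$ and $(W_2)_{il}$ are $a_lX_j^\top$ and $e_ib_l^\top$.

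View $H$ as a quadratic form on matrices. The forms $a\mapsto\sum_jH(aX_j^\top)$ and $b\mapsto\sum_iH(e_ib^\top)$ are positive definite. Write them as $\|Aa\|^2$ and $\|B^\top b\|^2$, with $A$ and $B$ invertible. The inequality $\|YZ\|_*\le\|Y\|_F\|Z\|_F$ for the nuclear norm gives

$$P_*=\tfrac12\big(\|AW_2\|_F^2+\|W_1X^\top B\|_F^2\big)\ge\|A\Phi B\|_*=:N(\Phi).$$

If $\varphi_*=0$, equality holds at the interpolator $W_1=0$, $W_2=0$. Otherwise, by (c), $\varphi_*=MX^\top$ for a matrix $M$ whose rank is at most the hidden width. Take a compact singular value decomposition $A\varphi_*B=U\Sigma V^\top$, and set

$$W_2=A^{-1}U\Sigma^{1/2},\qquad W_1=\Sigma^{-1/2}U^\top AM,$$

padded with zeros to the hidden width. Then $W_1X^\top B=\Sigma^{1/2}V^\top$, up to the padding. Hence $\Phi=\varphi_*$ and $P_*=\operatorname{tr}\Sigma=N(\varphi_*)$. The reduction in B.2 now gives (e). ∎
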